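\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large On Chi-Square Expansions for Tests of Complete Independence in Arbitrary Dimension}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Suppose that $n$ observations from a $p$-variate normal population are used to test whether its components are independent. Chang and Qi (2018) proved that the null distributions of Schott's and Mao's statistics, after a linear adjustment, differ from the chi-square distribution with $p(p-1)/2$ degrees of freedom by $o(1)$ in Kolmogorov distance, uniformly in $p$. We replace this limit by a complete asymptotic expansion. For a class of statistics containing both, and for every $K$, a finite linear combination of chi-square distributions approximates the null distribution with error $O(n^{-K})$ in total variation, uniformly over all $p\ge2$. It follows that the error in the theorem of Chang and Qi has exact order $n^{-1}$ uniformly over $p\ge3$ and exact order $n^{-1/2}$ for $p=2$, and we find the leading constants. We also obtain tests whose size is $\alpha+O(n^{-K})$ in all dimensions simultaneously.
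}

\section{Introduction}

The large-sample approximations of multivariate analysis were derived for a fixed number of variables. They are now often needed when the variables outnumber the observations, and a separate limit theory has been built for that situation. A single data set does not indicate which theory applies to it. One therefore wants approximations whose error is controlled by the sample size alone.

Let $\mathbf{x}_1,\dots,\mathbf{x}_n$ be a random sample from a nonsingular $p$-variate normal distribution with correlation matrix $\mathbf{\Gamma}$, and let $\mathbf{R}_n=(r_{ij})_{p\times p}$ be the matrix of Pearson's sample correlation coefficients. The problem of testing complete independence is
\begin{equation}\label{H0}
H_0:\mathbf{\Gamma}=\mathbf{I}_p\quad\mbox{vs}\quad H_a:\mathbf{\Gamma}\ne\mathbf{I}_p .
\end{equation}
In all that follows,
\[
m=n-1,\qquad d=p(p-1)/2 .
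\]

The likelihood ratio test for \eqref{H0} uses $\det\mathbf{R}_n$. Its high-dimensional limit is given in Jiang and Yang (2013), and Edgeworth expansions are given in Akita, Jin and Wakaki (2010) and Zhao (2026). These results are possible because the determinant is a product of independent beta variables under $H_0$. The test requires $p<n$.

Two statistics that can be used for every $p$ are
\[
t_{np}=\sum_{1\le i<j\le p}r_{ij}^2\qquad\mbox{and}\qquad T_{np}=\sum_{1\le i<j\le p}\frac{r_{ij}^2}{1-r_{ij}^2}.
\]
They were studied by Schott (2005) and Mao (2014), respectively, who proved asymptotic normality under $H_0$ when $p/n$ has a positive finite limit. Chang and Qi (2018) showed that $n,p\to\infty$ is enough. They also introduced the linear functions $t^c_{np}$ and $T^c_{np}$ of the two statistics that have mean $d$ and variance $2d$, and proved that
\begin{equation}\label{CQ}
\sup_{p\ge2}\,\sup_x\big|P(T^c_{np}\le x)-P(\chi^2_d\le x)\big|\to0\quad\mbox{as }n\to\infty,
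\end{equation}
and the same for $t_{np}^c$. Their proof passes to subsequences and gives no rate.

Other work on Schott's statistic concerns its power (Leung and Shao, 2019) and its limit laws for heavy-tailed populations (Li, Pan, Xie and Zhou, 2024; Chen, Pan and Wang, 2026; Heiny, Hu and Seo, 2026). For fixed $p$, the statistic $nt_{np}$ is a score statistic, and chi-square expansions for score statistics are classical; see Harris (1985). We know of no published rate in \eqref{CQ}, and of no expansion for either statistic that is uniform in $p$.

In this paper we expand the null distributions to every order in $1/n$. The remainder is bounded in total variation, uniformly over $p\ge2$. The result covers all sums $\sum_{i<j} h(r_{ij}^2)$ with $h$ in a large class.

The classical method expands the joint density of the $r_{ij}$ around a normal density. It cannot be uniform in $p$, since the normal approximation to an entire Wishart matrix holds only for $p^3=o(n)$; see Jiang and Li (2015) and Bubeck, Ding, Eldan and R\'acz (2016). We use that method only in low dimensions. The $k$th central moment of the statistic is a polynomial in $p$ of degree at most $k$, so it is determined by the dimensions $p\le k$. We show that about $\log^3n$ moments, extrapolated in this way, determine the distribution up to any power of $1/n$.

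Polynomial dependence on the dimension has been exploited for other purposes by Ch\'etelat and Wells (2019) and by Chen, Garza-Vargas, Tropp and van Handel (2024). We also use the symmetrization of characteristic functions of G\"otze (1979), and we pass to total variation by an integration by parts like that of Nourdin and Poly (2013).

Section~\ref{main} states the results. Section~\ref{sim} compares the first correction term with published simulations, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

We give three theorems. The first is the expansion. The second finds the exact error in \eqref{CQ}, and the third does the same for the normal approximation.

Let $\mathcal H$ be the class of infinitely differentiable functions $h:[0,1)\to\mathbb R$ such that
\[
h(0)=0,\qquad h'(0)=1,\qquad \sup_{0\le v<1}(1-v)^b|h''(v)|<\infty\ \mbox{ for some }b>0.
\]
For $h\in\mathcal H$ and large $n$, put
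\[
\mu_n=E_{H_0}h(r_{12}^2),\qquad U_{np}=\frac1{\mu_n}\sum_{1\le i<j\le p}h(r_{ij}^2),\qquad a=\frac34\big(h''(0)-1\big).
\]
For $h(v)=v$ we get $U_{np}=(n-1)t_{np}$ and $a=-3/4$. For $h(v)=v/(1-v)$ we get $U_{np}=(n-4)T_{np}$ and $a=3/4$. The class also contains $h(v)=\operatorname{artanh}^2\sqrt v$, which gives the sum of squared $z$-transforms of Chen and Mudholkar (1990).

We write $\cL(X)$ for the law of $X$. The total variation norm $\|F\|$ of a signed measure $F$ is the total mass of $|F|$, and $F(x)$ means $F((-\infty,x])$. Let $G_\nu$ be the chi-square distribution with $\nu$ degrees of freedom, let $\gamma_\nu$ be its density, and define
\[
D^kG_\nu=\sum_{l=0}^k(-1)^{k-l}\binom kl G_{\nu+2l}.
\]

\begin{theorem}\label{thm1}
Let $h\in\mathcal H$. There are polynomials $q_{jk}(p)$ of degree at most $k$, depending only on $h$, with the following properties. Put
\[
Q_{jp}=\sum_{k=2}^{3j}q_{jk}(p)D^kG_d,\qquad F_K=G_d+\sum_{j=1}^{K-1}\frac{Q_{jp}}{(n-1)^j}.
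\]
Then $\sup_{p\ge2}\|Q_{jp}\|<\infty$ for every $j\ge1$, and under $H_0$, for every $K\ge1$,
\begin{equation}\label{expansion}
\sup_{p\ge2}\big\|\cL(U_{np})-F_K\big\|=O(n^{-K})\quad\mbox{as }n\to\infty.
\end{equation}
The first correction term is
\begin{equation}\label{Q1}
Q_{1p}=a\binom p2D^2G_d+\frac12\binom p3D^3G_d .
\end{equation}
\end{theorem}

The case $K=1$ says that $(n-1)t_{np}$ and $(n-4)T_{np}$ are within $C/n$ of $\chi^2_d$ in total variation, with one constant $C$ for all dimensions. Each $q_{jk}$ can be computed from the first $k$ moments of $U_{np}$ by formula \eqref{gen} below.

Next we adjust the variance, as Chang and Qi (2018) do. Set
\[
U^*_{np}=\frac{U_{np}-d}{\sqrt{\Var_{H_0}U_{np}}},\qquad U^c_{np}=d+\sqrt{2d}\,U^*_{np},\qquad
\delta_{np}=\sup_x\big|P(U^c_{np}\le x)-G_d(x)\big|.
\]
Thus $U^c_{np}$ is $t^c_{np}$ or $T^c_{np}$ in the two main examples. For $p\ge3$, let
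\[
\Psi_p=a\binom p2D^3G_{d-2}+\frac12\binom p3D^3G_d,\qquad c_p=\sup_x|\Psi_p(x)|.
\]

\begin{theorem}\label{thm2}
Let $h\in\mathcal H$. Under $H_0$ the following statements hold as $n\to\infty$.

\noindent(i) $\|\cL(U^c_{np})-G_d-n^{-1}\Psi_p\|$ is $O(n^{-2})$ uniformly over $p\ge4$, and is $O(n^{-3/2})$ for $p=3$.

\noindent(ii) $\sup_{p\ge3}|n\delta_{np}-c_p|\to0$. All the $c_p$ are positive, and $\lim_{p\to\infty}c_p=2/(3\sqrt{2\pi})$.

\noindent(iii) $\delta_{n2}=\sqrt{4|a|/(\pi n)}+O(n^{-1})$.
\end{theorem}

Hence the left-hand side of \eqref{CQ} equals $\sqrt{3/(\pi n)}+O(n^{-1})$, for both Schott's and Mao's statistics. The slow rate comes only from $p=2$, where the variance adjustment moves the singularity of the density away from zero. Over $p\ge3$ the rate is exactly $1/n$, and no choice of $h\in\mathcal H$ improves it.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

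\begin{theorem}\label{thm3}
Let $h\in\mathcal H$. There is a constant $C$ such that, under $H_0$, for all large $n$ and all $p\ge2$,
\[
\sup_x\Big|P(U^*_{np}\le x)-\Phi(x)-\frac23\Big(\frac1n+\frac1p\Big)(1-x^2)\phi(x)\Big|\le C\Big(\frac1{n^2}+\frac1{p^2}\Big).
\]
\end{theorem}

So when $n,p\to\infty$, the maximal error of the normal approximation is asymptotically $1+n/p$ times that of the chi-square approximation.

The expansion also gives more accurate tests, with $1-F_K(U_{np})$ serving as an approximate $p$-value.

\begin{corollary}\label{cor}
Let $h\in\mathcal H$ and $K\ge1$. The test of \eqref{H0} with rejection region $\{F_K(U_{np})\ge1-\alpha\}$ has size $\alpha+O(n^{-K})$, uniformly over $p\ge2$ and $\alpha\in(0,1)$.
\end{corollary}

Since $DG_\nu(x)=-2\gamma_{\nu+2}(x)$ and $\gamma_{\nu+2}(x)=x\gamma_\nu(x)/\nu$, the function needed for $K=2$ is
\[
F_2(x)=G_d(x)-\frac{x\gamma_d(x)}{n-1}\left\{2a\Big(\frac{x}{d+2}-1\Big)+\frac{p-2}{3}\Big(\frac{x^2}{(d+2)(d+4)}-\frac{2x}{d+2}+1\Big)\right\}.
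\]

\section{Comparison with a Simulation Study}\label{sim}

Our results are asymptotic, and the constants in the remainders are not explicit. We have run no new simulations, but the first correction can be checked against those of Chang and Qi. Let $x$ be the upper $\alpha$ point of $G_d$. Up to the remainder in Theorem~\ref{thm2}(i), the test that rejects when $U^c_{np}>x$ has size
\begin{equation}\label{size}
\alpha+\frac{\gamma_d(x)}{n}\left\{2a\Big(\frac{x^2}{d+2}-2x+d\Big)+\frac{(p-2)x}{3}\Big(\frac{x^2}{(d+2)(d+4)}-\frac{2x}{d+2}+1\Big)\right\}.
\end{equation}
Table~\ref{tab} compares \eqref{size} with Table 1 of the arXiv version of Chang and Qi (2018) at their smallest sample size. Their estimates use $10000$ replications and have standard error about $0.0022$. All twelve differences are within two standard errors, and the formula accounts for the excess size observed at large $p$.

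\begin{table}[ht]
\centering\small
\caption{Sizes for $n=15$ and $\alpha=0.05$}\label{tab}
\begin{tabular}{llcccccc}
\hline
Statistic&$p$&3&10&20&50&100&200\\
\hline
$t^c_{np}$&formula \eqref{size}&0.0494&0.0503&0.0538&0.0562&0.0570&0.0574\\
&simulation&0.0478&0.0479&0.0556&0.0537&0.0566&0.0574\\
\hline
$T^c_{np}$&formula \eqref{size}&0.0476&0.0549&0.0567&0.0575&0.0577&0.0578\\
&simulation&0.0466&0.0539&0.0562&0.0536&0.0558&0.0577\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{proofs}

We assume $H_0$ and fix $h\in\mathcal H$. Positive constants $C,c$, and those implied by $O(\cdot)$, may depend on $h$ and on fixed orders of expansions or moments, such as $K$ and $N$. They never depend on $n$ or $p$. The constants $C_0,C_1,C_2$ are absolute. All statements are for $n$ beyond a threshold that does not depend on $p$. We write $\|\cdot\|_q$ for the $L^q$ norm and put
\[
g(r)=h(r^2)/\mu_n,\qquad U=U_{np}=\sum_{i<j}g(r_{ij}),\qquad W=(U-d)/p .
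\]

As in Schott (2005), we may take $r_{ij}=\ip{w_i}{w_j}$, where $w_1,w_2,\dots$ are independent and uniform on the unit sphere of $\mathbb R^m$. The variable $r=r_{12}$ is independent of $w_1$ and has density proportional to $(1-r^2)^{(m-3)/2}$. In particular, the $r_{ij}$, $i<j$, are pairwise independent, and
\begin{equation}\label{beta}
Er^{2k}=\frac{(2k-1)!!}{m(m+2)\cdots(m+2k-2)},\quad P(\sqrt m\,|r|>x)\le2e^{-x^2/2},\quad E(1-r^2)^{-m/4}\le C.
\end{equation}
The Taylor polynomial of $h$ of degree $k$ at zero has error at most $Cv^{k+1}(1-v)^{-b}$ on $[0,1)$. By \eqref{beta} and H\"older's inequality, $m\mu_n$ therefore has an asymptotic expansion to all orders in powers of $1/m$, beginning with $1+3h''(0)/(2m)$. In the same way, $m^2Eh(r^2)^2=3+(15h''(0)-6)/m+O(m^{-2})$, and
\begin{equation}\label{var}
\Var g(r)=2+\frac{8a}m+O(m^{-2}),\qquad \|g(r)-mr^2\|_2\le\frac Cm .
\end{equation}
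H\"older's inequality also gives
\begin{equation}\label{gq}
\|g(r)\|_q\le Cq,\qquad \|g'(r)\|_q\le C\sqrt m,\qquad\|g''(r)\|_q\le Cm .
\end{equation}
The first bound holds for $1\le q\le cm$ with $C$ independent of $q$. The other two are for fixed $q$.

Let $q\ge2$ be fixed and let $x_1,\dots,x_s$ be independent. Suppose that each $\kappa_i(x_i)$ is centered, and that each $\kappa_{ij}(x_i,x_j)$ is centered conditionally on either argument. The inequalities of Burkholder (Hall and Heyde, 1980, Theorem 2.10) and Minkowski, applied once and twice respectively, give
\begin{equation}\label{burk}
\Big\|\sum_i\kappa_i\Big\|_q\le C\sqrt s\,\max_i\|\kappa_i\|_q,\qquad
\Big\|\sum_{i\ne j}\kappa_{ij}\Big\|_q\le Cs\max_{i\ne j}\|\kappa_{ij}\|_q .
\end{equation}

We need two facts about $D^kG_\nu$. First, for $\operatorname{Re}z<1/2$,
\begin{equation}\label{mgf}
\int e^{zy}D^kG_\nu(dy)=(1-2z)^{-\nu/2}u^k,\qquad u=\frac{2z}{1-2z}.
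\end{equation}
Second, write $(x)_k=x(x+1)\cdots(x+k-1)$. The density of $D^kG_\nu$ with respect to $G_\nu$ is $(-1)^kk!\,L_k^{(\nu/2-1)}(y/2)/(\nu/2)_k$, a multiple of a Laguerre polynomial of degree $k$. The formula for the norm of that polynomial gives
\begin{equation}\label{lag}
\|D^kG_\nu\|\le\Big\|\frac{dD^kG_\nu}{dG_\nu}\Big\|_{L^2(G_\nu)}=\Big(\frac{k!}{(\nu/2)_k}\Big)^{1/2}.
\end{equation}

Theorem~\ref{thm1} will follow from five lemmas. The first is the expansion in low dimensions.

\begin{lemma}\label{low}
For $p\ge2$ and $j\ge0$ there are polynomials $\pi_{jp}$ of degree at most $3j$, not depending on $n$, with $\pi_{0p}=1$ and the following property. For each $K\ge1$, all $2\le p\le m^{1/12}$ and all Borel functions $f$ for which the right-hand side is finite,
\[
\Big|Ef(U)-\sum_{j<K}m^{-j}\int f\pi_{jp}\,dG_d\Big|\le C\Big(\frac{p^6}m\Big)^K\|f(\chi^2_d)\|_2+Ce^{-cm^{1/12}}\|f(U)\|_2 .
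\]
The constants do not depend on $f$.
\end{lemma}

\noindent{\bf Proof.}
\textit{Step 1. Change of variables.}
Near zero, the function $r\mapsto r\sqrt{h(r^2)/r^2}$ is smooth and odd, with derivative one at zero. Let $\rho$ be its local inverse. Put $\Omega=[-m^{1/24},m^{1/24}]^d$, and let $\mathcal E$ be the event that $r_{ij}=\rho(\sqrt{\mu_n}\,\xi_{ij})$ for all $i<j$, for some $\xi\in\Omega$. On $\mathcal E$ we have $U=|\xi|^2$. By \eqref{beta}, $P(\mathcal E^c)\le Ce^{-cm^{1/12}}$, so $E|f(U)|1_{\mathcal E^c}$ is bounded by the last term in the lemma.

For $p\le m$, the joint density of $(r_{ij})_{i<j}$ on the set where $\mathbf R_n$ is positive definite is
\[
\pi^{-d/2}\prod_{l=0}^{p-1}\frac{\Gamma(m/2)}{\Gamma((m-l)/2)}\,(\det\mathbf R_n)^{(m-p-1)/2}
\]
(Muirhead, 1982, Theorem 5.1.3). Let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries $\rho(\sqrt{\mu_n}\,\xi_{ij})$. Put $\varepsilon=m^{-1/2}$ and $\Lambda=p+|\xi|$. On $\Omega$ we have $\Lambda\le2m^{1/8}$. The Frobenius norm of $B$ is thus $O(\varepsilon\Lambda)=o(1)$, and $\mathbf I_p+B$ is positive definite. So on $\Omega$ the density of $\xi$ is the standard normal density times $e^{\ell(\xi)}$, where
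\begin{align*}
\ell(\xi)={}&\sum_{l=0}^{p-1}\log\frac{\Gamma(m/2)}{(m/2)^{l/2}\Gamma((m-l)/2)}+\frac d2\log(m\mu_n)+\sum_{i<j}\log\rho'(\sqrt{\mu_n}\,\xi_{ij})\\
&+\frac{m-p-1}2\log\det(\mathbf I_p+B)+\frac{|\xi|^2}2 .
\end{align*}

\textit{Step 2. Expansion of $\ell$.}
We claim that on $\Omega$
\begin{equation}\label{ell}
\ell(\xi)=\sum_{j=1}^{2K-1}\varepsilon^jA_j(\xi)+O(\varepsilon^{2K}\Lambda^{2K+2}).
\end{equation}
Here $A_j$ is a polynomial not depending on $n$, of degree at most $j+2$, with $A_j(-\xi)=(-1)^jA_j(\xi)$ and $|A_j|\le C\Lambda^{j+2}$ on $\mathbb R^d$.

The first three terms of $\ell$ contribute only positive even powers of $\varepsilon$. By Stirling's series, the coefficient of $m^{-k}$ in the first term is $O(p^{k+2})$, and the remainder is $O(m^{-K}p^{K+2})$. In the second term the corresponding bounds are $O(p^2)$ and $O(m^{-K}p^2)$. The function $\log\rho'$ is smooth, even and zero at the origin. So the coefficient of $\varepsilon^{2k}$ in the third term is an even polynomial of degree at most $2k$ bounded by $Cd\Lambda^{2k}$, and the remainder is $O(\varepsilon^{2K}d\Lambda^{2K})$. All of these agree with \eqref{ell}.

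For the determinant, take $J=2K+2$. Entrywise Taylor expansion gives
\[
B=\sum_{l<J,\ l\ \mathrm{odd}}\varepsilon^lB_l+O((\varepsilon\Lambda)^J)
\]
in Frobenius norm. The entries of $B_l$ are odd polynomials of degree at most $l$ in the corresponding $\xi_{ij}$, the Frobenius norm of $B_l$ is at most $C\Lambda^l$, and $B_1$ has entries $\xi_{ij}$. Insert this into $\log\det(\mathbf I_p+B)=\sum_{k\ge2}(-1)^{k+1}\tr(B^k)/k$. The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. Hence
\[
\log\det(\mathbf I_p+B)=-\varepsilon^2|\xi|^2+\frac{\varepsilon^3}3\tr B_1^3+\sum_{l=4}^{J-1}\varepsilon^lH_l(\xi)+O((\varepsilon\Lambda)^J),
\]
where $H_l$ is a polynomial of degree at most $l$, of the same parity as $l$, with $|H_l|\le C\Lambda^l$. After multiplication by $(\varepsilon^{-2}-p-1)/2$, the term of order zero cancels $|\xi|^2/2$. This proves \eqref{ell}, with
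\begin{equation}\label{A1}
A_1=\frac16\tr B_1^3=\sum_{i<j<k}\xi_{ij}\xi_{jk}\xi_{ik}.
\end{equation}

\textit{Step 3. Integration.}
Since $\varepsilon\Lambda^3\le1$ on $\Omega$, exponentiating \eqref{ell} gives
\[
e^{\ell}=\sum_{j=0}^{2K-1}\varepsilon^jP_j+O\big((\varepsilon\Lambda^3)^{2K}\big),\qquad P_0=1,\quad P_1=A_1,\quad P_2=A_2+\tfrac12A_1^2 .
\]
The polynomial $P_j$ has degree at most $3j$ and the parity of $j$, and $|P_j|\le C\Lambda^{3j}$ on $\mathbb R^d$. Multiply by $f(|\xi|^2)$ and integrate over $\Omega$ against the standard normal law. Under that law $\|\Lambda\|_q\le Cp$ for fixed $q$, and $\Omega^c$ has probability at most $Ce^{-cm^{1/12}}$. By H\"older's inequality, dropping the remainder and then replacing $\Omega$ by $\mathbb R^d$ costs at most $C(p^6/m)^K\|f(\chi^2_d)\|_2$. The terms with odd $j$ then vanish. The average of $P_{2j}$ over the sphere $|\xi|^2=y$ is a polynomial in $y$ of degree at most $3j$, and we take it as $\pi_{jp}(y)$. \done

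Define $Q_{jp}(dy)=\pi_{jp}(y)G_d(dy)$ and $F_K=\sum_{j<K}m^{-j}Q_{jp}$. Expanding $\pi_{jp}$ in Laguerre polynomials defines numbers $q_{jk}(p)$ with $Q_{jp}=\sum_{k=0}^{3j}q_{jk}(p)D^kG_d$. For $p=0,1$ we set $U=d=0$, let $G_0=Q_{0p}$ be the unit mass at zero, and put $Q_{jp}=0$ and $q_{jk}(p)=0$ for $j\ge1$. For $k\le cm$ let
\[
M_k(p)=E(U_{np}-d)^k,\qquad M_{jk}(p)=\int(y-d)^kQ_{jp}(dy).
\]

\begin{lemma}\label{poly}
As functions of $p=0,1,2,\dots$, the quantities $M_k(p)$, $M_{jk}(p)$ and $q_{jk}(p)$ are polynomials of degree at most $k$. For $j\ge1$ we have $q_{j0}=q_{j1}=0$ and
\begin{equation}\label{pibound}
\sup_{p\ge2}\|Q_{jp}\|\le\sup_{p\ge2}\|\pi_{jp}\|_{L^2(G_d)}<\infty .
\end{equation}
Moreover, \eqref{Q1} holds.
\end{lemma}

\noindent{\bf Proof.}
Expand $(U-d)^k$ into products of $k$ factors $g(r_{ij})-1$. If an index $i$ occurs in exactly one factor, integration over $w_i$ shows that the product has mean zero. So only products with at most $k$ distinct indices contribute. By exchangeability, $M_k(p)=\sum_{v\le k}\beta_{kv}\binom pv$ with $\beta_{kv}$ not depending on $p$.

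For each fixed $p$, Lemma~\ref{low} and \eqref{gq} show that $M_k(p)$ has the asymptotic expansion $\sum_jm^{-j}M_{jk}(p)$. The $(k+1)$st differences of $M_k$ in $p$ vanish for all large $m$. By uniqueness of asymptotic expansions, so do those of each $M_{jk}$. Thus $M_{jk}$ is a polynomial of degree at most $k$.

By \eqref{mgf}, we have the identity of power series
\begin{equation}\label{gen}
\sum_kq_{jk}(p)u^k=\exp\Big(-d\sum_{k\ge2}\frac{(2z)^k}{2k}\Big)\sum_{k\ge0}M_{jk}(p)\frac{z^k}{k!},\qquad z=\frac u{2(1+u)}.
\end{equation}
In each of the two factors on the right, the coefficient of $z^k$ is a polynomial in $p$ of degree at most $k$, because $d$ has degree two. This property is preserved by multiplication and by the substitution of $u/(2+2u)$ for $z$. So $q_{jk}$ is a polynomial of degree at most $k$. Since $d\ge p^2/4$ for $p\ge2$, \eqref{lag} now gives \eqref{pibound}.

From $M_0=1$ and $M_1=0$ we get $q_{j0}=q_{j1}=0$ for $j\ge1$. By \eqref{var}, $M_{12}=8ad$, and then \eqref{gen} gives $q_{12}=ad$. Finally, let $\xi$ be standard normal in $\mathbb R^d$. By \eqref{mgf},
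\[
\sum_kq_{1k}u^k=E\pi_{1p}\big((1+u)\chi^2_d\big)=EP_2\big(\sqrt{1+u}\,\xi\big).
\]
As $A_2$ has degree at most four, \eqref{A1} shows that the coefficient of $u^3$ is $\frac12EA_1^2=\frac12\binom p3$. \done

Let $\widetilde F_K$ be the image of $F_K$ under $y\mapsto(y-d)/p$, and let $\Theta_K=\cL(W)-\widetilde F_K$. The next lemma carries Lemma~\ref{low} over to high dimensions. It is essential that $C_0$ does not depend on $K$.

\begin{lemma}\label{extra}
There is an absolute constant $C_0$ such that for each $K\ge1$, all $p\ge m^{1/12}$ and all $|t|\le\log m$,
\[
|\widehat\Theta_K(t)|=\Big|\int e^{\ii tx}\Theta_K(dx)\Big|\le Cm^{-K}e^{C_0t^2}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $L$ be an even integer in $[\log^3m,\log^3m+2]$, so that $L\le m^{1/12}\le p$. Let $1\le k\le L$. No constant in this proof depends on $k$. By Lemma~\ref{poly},
\[
R_k(p)=M_k(p)-\sum_{j<K}m^{-j}M_{jk}(p)
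\]
is a polynomial of degree at most $k$, and it vanishes at $0$ and $1$.

We bound $R_k(l)$ for $2\le l\le k$ by Lemma~\ref{low} in dimension $l$. Bernstein's inequality gives
\begin{equation}\label{bern}
\|\chi^2_\nu-\nu\|_{2k}\le C_1(\sqrt{k\nu}+k),
\end{equation}
which is at most $2C_1k^{3/2}$ for $\nu=\binom l2$. By \eqref{gq}, $\|U_{nl}-\binom l2\|_{2k}\le Ck^3$. Therefore
\[
|R_k(l)|\le Cm^{-K}k^{6K}(2C_1k^{3/2})^k+Ce^{-cm^{1/12}}(Ck^3)^k\le Cm^{-K}(4C_1k^{3/2})^k .
\]
Here we took $C_1\ge1$ and used $k^{6K}\le C2^k$ and $L\log L=o(m^{1/12})$.

Newton's interpolation formula reads
\[
R_k(p)=\sum_{v=0}^k\binom pv\sum_{l=0}^v(-1)^{v-l}\binom vlR_k(l).
\]
Since $\sum_{v\le k}\binom pv\le(ep/k)^k$ for $k\le p$, it follows with $C_2=8eC_1$ that
\begin{equation}\label{mom}
\Big|\int x^k\,\Theta_K(dx)\Big|=\frac{|R_k(p)|}{p^k}\le Cm^{-K}(C_2\sqrt k)^k .
\end{equation}

By \eqref{pibound}, \eqref{bern} and the Cauchy--Schwarz inequality, $\int x^Ld|\widetilde F_K|\le C(2C_1\sqrt L)^L$. Since $L$ is even, \eqref{mom} then gives
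\[
\int x^Ld|\Theta_K|\le EW^L+\int x^Ld|\widetilde F_K|\le\Big|\int x^Ld\Theta_K\Big|+2\int x^Ld|\widetilde F_K|\le C(C_2\sqrt L)^L .
\]
Now expand $e^{\ii tx}$, and use $\Theta_K(\mathbb R)=0$ and $k^k\le e^kk!$. We obtain
\[
|\widehat\Theta_K(t)|\le Cm^{-K}\sum_{k\ge1}\frac{(C_2\sqrt e\,|t|)^k}{\sqrt{k!}}+C\Big(\frac{eC_2|t|}{\sqrt L}\Big)^L .
\]
For $|t|\le\log m$ the last term is at most $Ce^{-L}\le Cm^{-K}$. Also $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$ by the Cauchy--Schwarz inequality. The lemma follows with $C_0=eC_2^2$. \done

\begin{lemma}\label{decay}
For each $N\ge1$, all $p\ge m^{1/12}$ and all real $t$,
\[
|Ee^{\ii tW}|\le e^{-t^2/32}+Cm^{-N}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $z=t/p\ne0$ and let $1\le s\le p/2$ be an integer. Take independent uniform unit vectors $x_1,\dots,x_{2s},y$. Put $e_i=1$ for $i\le s$ and $e_i=-1$ for $i>s$, and define
\[
H=\sum_{i=1}^{2s}e_i\big\{g(\ip{x_i}y)-1\big\},\qquad\psi=E_ye^{\ii zH},
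\]
where $E_y$ integrates over $y$ only. We have $|Ee^{\ii zU}|^2\le E|E(e^{\ii zU}\mid w_{s+1},\dots,w_p)|^2$. Write the squared modulus using two independent copies of $(w_1,\dots,w_s)$. The terms $g(r_{ij})$ with $s<i<j$ cancel, and $w_{s+1},\dots,w_p$ can then be integrated separately. This gives
\begin{equation}\label{sym}
|Ee^{\ii tW}|^2\le E|\psi|^{p-s}.
\end{equation}

\textit{Case 1: $|z|\le p^{-1/4}$.}
We have $E_yH=0$ and
\[
E_yH^2=2s\Var g(r)+\sum_{i\ne j}e_ie_j\kappa(x_i,x_j),
\]
where $\kappa(x_i,x_j)$ is the covariance over $y$ of $g(\ip{x_i}y)$ and $g(\ip{x_j}y)$. This kernel is centered in each argument. By \eqref{var}, replacing $g(r)$ by $mr^2$ changes it by $O(1/m)$, uniformly in $x_i,x_j$. Thus
\[
\kappa(x_i,x_j)=\frac{2(m\ip{x_i}{x_j}^2-1)}{m+2}+O(m^{-1}),
\]
and $\|\kappa\|_q\le C/m$ for fixed $q$. Since $\Var g(r)\ge3/2$, \eqref{burk} and Markov's inequality give $P(E_yH^2<2s)\le Cm^{-2N}$.

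Given $y$, the summands of $H$ are independent and centered. So \eqref{burk} gives $\|E_yH^4\|_q\le\|H\|_{4q}^4\le Cs^2$. Taking $q$ large, we get $P(E_yH^4>p^{1/4}s^2)\le Cm^{-2N}$.

Choose $s=\lfloor\min(p/2,\,z^{-2}p^{-1/4})\rfloor\ge1$. Apply $\cos x\le1-x^2/2+x^4/24$ to the difference of two conditionally independent copies of $zH$. Outside the two exceptional events,
\[
|\psi|^2\le1-z^2E_yH^2+z^4E_yH^4\le1-2sz^2+p^{1/4}s^2z^4\le1-sz^2 .
\]
There we have $|\psi|^{p-s}\le e^{-sz^2p/4}\le e^{-t^2/16}+e^{-p^{3/4}/8}$, and \eqref{sym} gives the result.

\textit{Case 2: $|z|>p^{-1/4}$.}
Choose $s=1$. By \eqref{beta}, $|\ip{x_1}{x_2}|\le1/2$ except with probability $2e^{-m/8}$. Fix such $x_1,x_2$ and let $\Sigma$ be their Gram matrix. The vector $\sqrt m\,(\ip{x_1}y,\ip{x_2}y)$ has density
\[
\frac{m-2}{2\pi m\sqrt{\det\Sigma}}\Big(1-\frac{\ip v{\Sigma^{-1}v}}m\Big)_+^{(m-4)/2},
\]
which is at least $c$ on $[0,1]^2$. The function $v\mapsto g(v/\sqrt m)$ converges to $v^2$ in $C^1[0,1]$. Hence the law of $(g(\ip{x_1}y),g(\ip{x_2}y))$ dominates a fixed positive multiple of the uniform law on $[1/4,3/4]^2$. It follows that
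\[
1-|\psi|\ge c\Big\{1-\Big(\frac{\sin(z/4)}{z/4}\Big)^2\Big\}\ge c\min(z^2,1)\ge cp^{-1/2}.
\]
The right-hand side of \eqref{sym} is thus at most $e^{-c\sqrt p}+2e^{-m/8}\le Cm^{-2N}$. \done

\begin{lemma}\label{shift}
For each $N\ge1$, all $p\ge m^{1/12}$ and all real $x$,
\[
\|\cL(W+x)-\cL(W)\|\le C(|x|+m^{-N}).
\]
\end{lemma}

\noindent{\bf Proof.}
We regard $U$ as a function on the Riemannian product of $p$ unit spheres. Its gradient in $w_i$ is
\[
\nabla_iU=\sum_{j\ne i}\zeta_{ij},\qquad\zeta_{ij}=g'(r_{ij})(w_j-r_{ij}w_i).
\]
Given $w_i$, the $\zeta_{ij}$ are independent and, by symmetry, centered. We have $E|\zeta_{ij}|^2=(4+o(1))m$ and $\ip{\zeta_{ij}}{\zeta_{ik}}=g'(r_{ij})g'(r_{ik})(r_{jk}-r_{ij}r_{ik})$. By \eqref{beta} and \eqref{gq}, the $L^q$ norm of this inner product is $O(m)$ for $j=k$ and $O(\sqrt m)$ for $j\ne k$. Its conditional law does not depend on $w_i$. So \eqref{burk} gives
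\[
\big\||\nabla_iU|^2-E|\nabla_iU|^2\big\|_q\le C(m\sqrt p+p\sqrt m),\qquad\big\||\nabla_iU|^2\big\|_2\le Cmp .
\]
Put $V=|\nabla U|^2/(mp^2)$. Then $EV=4+o(1)$ and $\|V-EV\|_q\le Cm^{-1/24}$, whence
\begin{equation}\label{V}
P(V<2)\le Cm^{-N}.
\end{equation}

Fix a smooth $\eta:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $\beta(v)=\eta(v)/v$, so that $\beta$ and $\beta'$ are bounded. The vector field $Z=\beta(V)\nabla U/(mp)$ is bounded and satisfies $\ip Z{\nabla W}=\eta(V)$. Its divergence is
\[
\operatorname{div}Z=\frac{\beta(V)\Delta U}{mp}+\frac{2\beta'(V)\operatorname{Hess}U(\nabla U,\nabla U)}{m^2p^3}.
\]

We show that $E|\operatorname{div}Z|\le C$. The Laplacian is
\[
\Delta U=2\sum_{i<j}\big\{(1-r_{ij}^2)g''(r_{ij})-(m-1)r_{ij}g'(r_{ij})\big\}.
\]
The summands are pairwise independent and have $L^2$ norm $O(m)$. They have mean zero, because $(1-r^2)^{(m-1)/2}g'(r)$ vanishes at $\pm1$. So $E|\Delta U|\le Cmp$. Along a geodesic with velocity $(v_1,\dots,v_p)$, both $\dot r_{ij}^2$ and $|\ddot r_{ij}|$ are at most $2(|v_i|^2+|v_j|^2)$. Hence
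\[
E|\operatorname{Hess}U(\nabla U,\nabla U)|\le2\sum_{i<j}E\big(|g''(r_{ij})|+|g'(r_{ij})|\big)\big(|\nabla_iU|^2+|\nabla_jU|^2\big)\le Cm^2p^3,
\]
by the Cauchy--Schwarz inequality.

Let $f$ be smooth, with $f$ and $f'$ bounded. The divergence theorem gives
\begin{equation}\label{ibp}
|Ef'(W)\eta(V)|=|Ef(W)\operatorname{div}Z|\le C\sup|f| .
\end{equation}
The possible singularities at $r_{ij}=\pm1$ do not affect this identity. Indeed, with $n$ and $p$ fixed, multiply $Z$ by $\prod_{i<j}\eta((1-r_{ij}^2)/\delta)$ and let $\delta\to0$. Since $Z$ is bounded, the additional term is of order $\delta^{-1}P(1-r^2\le2\delta)$, which is of order $\delta^{(m-3)/2}$.

Integrating \eqref{ibp} over translates of $f$ yields $|E\{f(W+x)-f(W)\}\eta(V)|\le C|x|\sup|f|$. Together with \eqref{V}, this proves the lemma. \done

\noindent{\bf Proof of Theorem~\ref{thm1}.}
By Lemma~\ref{poly}, only \eqref{expansion} remains. We prove it with an arbitrary integer $N\ge1$ in place of $K$. Choose an integer $K\ge(2+64C_0)N$. By \eqref{pibound}, $\|F_K-F_N\|\le Cm^{-N}$, so it is enough to show that
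\begin{equation}\label{goal}
\|\Theta_K\|=\|\cL(U)-F_K\|\le Cm^{-N}.
\end{equation}
If $p\le m^{1/12}$, this follows from Lemma~\ref{low} with $|f|\le1$, since $(p^6/m)^K\le m^{-K/2}$. Assume now that $p>m^{1/12}$.

\textit{Step 1.} We show that
\begin{equation}\label{four}
\sup_t|\widehat\Theta_K(t)|\le Cm^{-2N}.
\end{equation}
Put $t_0=\sqrt{64N\log m}$. For $|t|\le t_0$, the bound follows from Lemma~\ref{extra} and the choice of $K$. For $|t|>t_0$, Lemma~\ref{decay} gives $|Ee^{\ii tW}|\le Cm^{-2N}$. By \eqref{mgf} and the bound $|q_{jk}(p)|\le Cp^k$, the Fourier transform of $\widetilde F_K$ has modulus at most
\[
C(1+|t|)^{3K}\theta(t)^2,\qquad\theta(t)=(1+4t^2/p^2)^{-p^2/32}.
\]
As $p^2\ge64K$, we have $\theta(t)\le(1+t^2/(16K))^{-2K}$, so $(1+|t|)^{3K}\theta(t)\le C$. As $p\ge2t_0$, we also have $\theta(t)\le e^{-t_0^2/16}=m^{-4N}$ for $|t|>t_0$. This proves \eqref{four}.

\textit{Step 2.} Since $\gamma_\nu'=(\gamma_{\nu-2}-\gamma_\nu)/2$, the derivative of the density of $D^kG_d$ is the density of $-\frac12D^{k+1}G_{d-2}$. By \eqref{lag}, its $L^1$ norm is $O(p^{-k-1})$. So the derivative of the density of $\widetilde F_K$ has $L^1$ norm at most $C$. Let $\delta=m^{-N}$, and let $\Theta^\delta$ be the convolution of $\Theta_K$ with the centered normal law of variance $\delta^2$. The last bound and Lemma~\ref{shift} give
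\[
\|\Theta_K-\Theta^\delta\|\le C\delta .
\]
Let $f_\delta$ be the density of $\Theta^\delta$. By Plancherel's identity and \eqref{four}, $\int f_\delta^2\le C\delta^4\int e^{-\delta^2t^2}dt\le C\delta^3$. By \eqref{var} and \eqref{pibound}, $\int x^2|f_\delta(x)|\,dx\le C$. Splitting the integral at $|x|=1/\delta$, we get
\[
\|\Theta^\delta\|=\int|f_\delta|\le(2/\delta)^{1/2}(C\delta^3)^{1/2}+C\delta^2\le C\delta .
\]
This proves \eqref{goal}. \done

\noindent{\bf Proof of Theorem~\ref{thm2}.}
Let $S_\sigma F$ be the image of a signed measure $F$ under $y\mapsto d+e^\sigma(y-d)$. This operation preserves $\|\cdot\|$. By \eqref{var},
\begin{equation}\label{tau}
\cL(U^c_{np})=S_\tau\cL(U),\qquad\tau=\frac12\log\frac2{\Var g(r)}=-\frac{2a}m+O(m^{-2}).
\end{equation}

(i) Suppose that $F$ is a linear combination of laws $G_\nu$ with $\nu>2$, and let $f$ be its density. Then $(y-d)f(y)$ is absolutely continuous on $\mathbb R$ with integrable derivative, and
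\begin{equation}\label{flow}
S_\tau F-F=\int_0^\tau S_\sigma\cA F\,d\sigma,
\end{equation}
where $\cA F$ has density $-\{(y-d)f(y)\}'$. On moment generating functions, $\cA$ acts as $M\mapsto z\{M'(z)-d\cdot M(z)\}$. So \eqref{mgf} gives, for $\nu>2$,
\[
\cA D^kG_\nu=\frac d2D^{k+2}G_{\nu-2}+\frac{\nu-d}2D^{k+1}G_\nu+kD^kG_{\nu+2}.
\]
This formula and \eqref{lag} show that $\|\cA G_d\|$ and $\|\cA Q_{1p}\|$ are bounded over $p\ge3$. They also show that $\|\cA^2G_d\|$ is bounded over $p\ge4$, where $d\ge6$. By Theorem~\ref{thm1}, \eqref{tau} and \eqref{flow}, uniformly over $p\ge4$ and in total variation,
\[
\cL(U^c_{np})=G_d+\tau\cA G_d+\frac{Q_{1p}}m+O(m^{-2})=G_d+\frac{Q_{1p}-adD^2G_{d-2}}m+O(m^{-2}).
\]
The last numerator equals $\Psi_p$, because $D^2G_d-D^2G_{d-2}=D^3G_{d-2}$. Since $\|\Psi_p\|\le C$, we may replace $m$ by $n$.

For $p=2,3$ we use a direct estimate. The map $S_\sigma$ is a scaling by $e^\sigma$ followed by a translation by $s=d(1-e^\sigma)$. The scaling changes $G_1$ by $O(|\sigma|)$ in total variation. Since $\gamma_1$ is decreasing on $(0,\infty)$, a translation by $s$ changes $G_1$ by exactly $G_1(|s|)$ in Kolmogorov distance and by $2G_1(|s|)$ in the norm $\|\cdot\|$. Moreover,
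\begin{equation}\label{G1}
G_1(|s|)=\sqrt{2|s|/\pi}+O(|s|^{3/2}).
\end{equation}
For $p=3$, the measure $\cA G_3$ is a combination of $G_1,G_3,G_5$, so $\|S_\sigma\cA G_3-\cA G_3\|=O(|\sigma|^{1/2})$ as $\sigma\to0$. The preceding calculation therefore holds with remainder $O(m^{-3/2})$.

(ii) The first assertion follows from (i). The laws $G_\nu$ are linearly independent, and the coefficient of $G_{d+6}$ in $\Psi_p$ is nonzero. Hence $c_p>0$. The limit of $c_p$ follows from
\begin{equation}\label{Psi}
\sup_x\Big|\Psi_p(d+x\sqrt{2d})-\frac23(1-x^2)\phi(x)\Big|\le\frac Cp,
\end{equation}
because $|(1-x^2)\phi(x)|$ is largest at $x=0$.

To prove \eqref{Psi} we may assume $d\ge16$. Let $\omega(t)$ be the characteristic function of $(\chi^2_d-d)/\sqrt{2d}$. It satisfies
\[
e^{-t^2/2}\le|\omega(t)|=(1+2t^2/d)^{-d/4}\le(1+t^2/8)^{-4},\qquad|\log\omega(t)+t^2/2|\le C|t|^3/p .
\]
Put $z=\ii t/\sqrt{2d}$. By \eqref{mgf}, the Fourier--Stieltjes transform of $x\mapsto\Psi_p(d+x\sqrt{2d})$ is
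\[
\omega(t)\Big(\frac{2z}{1-2z}\Big)^3\Big\{\frac12\binom p3+ad(1-2z)\Big\}
=\frac23(\ii t)^3e^{-t^2/2}+O\Big(\frac{|t|^3+t^6}{p(1+t^2/8)^4}\Big).
\]
The main term is the transform of $\frac23(1-x^2)\phi(x)$. The remainder divided by $|t|$ has integral $O(1/p)$, so Fourier inversion gives \eqref{Psi}.

(iii) For $p=2$, Theorem~\ref{thm1} gives $\|\cL(U^c_{n2})-S_\tau G_1\|=O(m^{-1})$. By the direct estimate in part (i), $\delta_{n2}=G_1(|1-e^\tau|)+O(m^{-1})$. Now apply \eqref{tau} and \eqref{G1}. \done

\noindent{\bf Proof of Theorem~\ref{thm3}.}
The bound is trivial for $p\le3$. For $p\ge4$, Theorem~\ref{thm2}(i) and \eqref{Psi} give
\[
P(U^*_{np}\le x)=G_d(d+x\sqrt{2d})+\frac2{3n}(1-x^2)\phi(x)+O\Big(\frac1{n^2}+\frac1{np}\Big).
\]
The Edgeworth expansion for a sum of $d$ independent $\chi^2_1$ variables (Petrov, 1975, Chapter VI) is
\[
G_d(d+x\sqrt{2d})=\Phi(x)+\frac16\sqrt{8/d}\,(1-x^2)\phi(x)+O(1/d),
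\]
uniformly in $x$. Since $\sqrt{8/d}=4/p+O(p^{-2})$, the theorem follows. \done

\noindent{\bf Proof of Corollary~\ref{cor}.}
Let $F$ be the distribution function of $U$ and let $\delta=\sup_x|F(x)-F_K(x)|$. Since $F_K$ is continuous, the jumps of $F$ are at most $2\delta$. So the law of $F(U)$ is within $2\delta$ of the uniform law in Kolmogorov distance, and $|P(F_K(U)\ge1-\alpha)-\alpha|\le3\delta$. By Theorem~\ref{thm1}, $\delta=O(n^{-K})$ uniformly in $p$. \done

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Akita, T., Jin, J. and Wakaki, H. (2010). High-dimensional Edgeworth expansion of a test statistic on independence and its error bound. \textit{J. Multivariate Anal.} 101, 1806--1813.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \textit{Random Structures Algorithms} 49, 503--532.

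Chang, S. and Qi, Y. (2018). On Schott's and Mao's test statistics for independence of normal random vectors. \textit{Statist. Probab. Lett.} 140, 132--141. Earlier version: On tests for complete independence of normal random vectors, arXiv:1704.01673.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chen, S. and Mudholkar, G. S. (1990). Null distribution of the sum of squared $z$-transforms in testing complete independence. \textit{Ann. Inst. Statist. Math.} 42, 149--155.

Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \textit{Ann. Statist.} 47, 2639--2670.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \textit{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

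Hall, P. and Heyde, C. C. (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.

Harris, P. (1985). An asymptotic expansion for the null distribution of the efficient score statistic. \textit{Biometrika} 72, 653--659.

Heiny, J., Hu, X. and Seo, F. (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \textit{J. Theoret. Probab.} 28, 804--847.

Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \textit{Ann. Statist.} 41, 2029--2074.

Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. \textit{Bernoulli} 25, 241--263.

Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.

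Mao, G. (2014). A new test of independence for high-dimensional data. \textit{Statist. Probab. Lett.} 93, 14--18.

Muirhead, R. J. (1982). \textit{Aspects of Multivariate Statistical Theory}. Wiley, New York.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \textit{Stochastic Process. Appl.} 123, 651--674.

Petrov, V. V. (1975). \textit{Sums of Independent Random Variables}. Springer, Berlin.

Schott, J. R. (2005). Testing for complete independence in high dimensions. \textit{Biometrika} 92, 951--956.

Zhao, H. (2026). Sharp Berry--Esseen bounds for the log determinant of a Gaussian sample correlation matrix. arXiv:2608.12242.

\endgroup

\end{document}
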